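\documentclass[12pt,draftcls,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ts}{\tilde\sigma}
\allowdisplaybreaks

\begin{document}
\title{{\bf SW-ADMM}: The Exact Trade-off Between Messages and Samples for
Two-Block Stochastic Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents minimize $\E[\tilde f(x,\xi)]+\E[\tilde g(y,\xi)]$ subject to
$Ax+By=b$. They take turns, exchange $k$ messages, and draw $N_1$ and $N_2$
sampled subgradients in batches whose sizes are fixed in advance. We determine
the minimax error, including its constant, when the noise levels
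$\sigma_1,\sigma_2$ are large. Let $D$ and $R$ bound the solution and the
multiplier, let $V=\sigma_1^2/N_1+\sigma_2^2/N_2$, and define $\Gamma$ by
$\Gamma^2=2\theta V/\sin2\theta$ and $\theta(\tan\theta-\theta)=R^2/(k^2V)$.
(i) For convex blocks and every $k$, the minimax suboptimality plus
infeasibility is asymptotic to $D\Gamma$. (ii) For a $\mu$-strongly convex
objective and $k\to\infty$, the minimax mean-squared error is asymptotic to
$\Gamma^2/\mu^2$. An explicit stochastic ADMM attains both values, on unbounded
domains and under state-dependent noise. The lower bounds allow randomization
and messages of any length. (iii) Inner loops of random length do strictly
better than every predetermined sequence of batch sizes.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM)~\cite{boyd} lets two
agents solve a linearly coupled convex program while each works only with its
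own objective. When the objectives are expectations, the program reads
\begin{align}\tag{SOpt}\label{SOpt}
\min_{x\in\mathcal X,\;y\in\mathcal Y}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b,
\end{align}
where $f=\E[\tilde f(\cdot,\xi)]$ and $g=\E[\tilde g(\cdot,\xi)]$ are convex,
$b\in\R^p$, and $\mathcal X,\mathcal Y$ are closed convex sets that may be
unbounded. The subproblems can no longer be solved exactly. The SI-ADMM
framework of Xie and Shanbhag~\cite{xs} replaces each of them by a prescribed
number of stochastic approximation (SA) steps.

{\bf Motivation.} Such a scheme spends two resources: messages between the
agents, and samples. For smooth, strongly convex blocks, \cite{xs} obtains a
linear rate in the first and the canonical order in the second. Three design
questions remain for \eqref{SOpt} in general. What is the least error attainable
with given amounts of both resources? How should the samples be divided among
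the subproblems? Is anything lost by prescribing that division in advance?
Bounds that are tight only in order cannot answer the last two questions, since
many designs share the optimal order.

{\bf Earlier work.} The stochastic ADMM schemes of \cite{ouyang,azadi,gao}
alternate between the blocks after every gradient step. For nonsmooth
objectives, the communication sliding method of Lan, Lee and Zhou~\cite{llz}
reaches accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ messages and
$\mathcal O(1/\epsilon^2)$ samples. Under strong convexity it needs
$\mathcal O(1/\sqrt\epsilon)$ and $\mathcal O(1/\epsilon)$. These orders cannot
be improved in high dimension~\cite{as,scaman,ws,ny}. Exact minimax values are
known for a single deterministic oracle~\cite{dteb,dtay} and for fixed-point and
linearized ADMM iterations~\cite{pr,chen}. Exactly optimal steplengths are known
for SA on a single smooth objective~\cite{gs}. We know of no exact value for
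\eqref{SOpt} when both messages and samples are limited.

{\bf Contributions.} Let $k$ be the number of messages, and let $N_i$ and
$\sigma_i$ be the sample budget and noise level of agent $i$. Let $D$ and $R$
bound the norms of the solution and the multiplier. Define $V$, the unique angle
$\theta\in(0,\pi/2)$, and $\Gamma>0$ by
\begin{align}\label{law}
V\triangleq\frac{\sigma_1^2}{N_1}+\frac{\sigma_2^2}{N_2},\qquad
\theta(\tan\theta-\theta)=\frac{R^2}{k^2V},\qquad
\Gamma^2\triangleq\frac{2\theta}{\sin2\theta}\,V.
\end{align}
The following hold up to a factor $1+o(1)$ as the noise levels grow.\\
{\bf (i) Convex blocks:} With predetermined batch sizes, the minimax
suboptimality plus infeasibility equals $D\Gamma$ for every $k\ge1$. A new
scheme, SW-ADMM, attains it.\\
{\bf (ii) Strongly convex blocks:} As $k\to\infty$, the minimax mean-squared
error equals $\Gamma^2/\mu^2$. The same scheme attains it, with batches that do
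not grow.\\
{\bf (iii) Random batch sizes:} Giving half of each inner loop a geometrically
distributed length beats the lower bound in (i) for large $k$, within the same
budgets. Prescribing the batch sizes is therefore strictly suboptimal, whatever
the agents do within a batch.

Table~\ref{tab:compare} compares these results with earlier ones.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}\hline
 & Stochastic ADMM \cite{ouyang} & SI-ADMM \cite{xs} & Sliding \cite{llz} & SW-ADMM\\\hline
Stochastic blocks & one & both & all & both\\\hline
Smoothness needed & no & yes & no & no\\\hline
Convex & $(\epsilon^{-2},\epsilon^{-2})$ & -- & $(\epsilon^{-1},\epsilon^{-2})$ & error $D\Gamma$\\\hline
Strongly convex & both $\epsilon^{-1}\log\epsilon^{-1}$ & $(\log\epsilon^{-1},\epsilon^{-1})$ & $(\epsilon^{-1/2},\epsilon^{-1})$ & error $\Gamma^2/\mu^2$\\\hline
Sharp constant & no & no & no & yes\\\hline
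\end{tabular}
\caption{Pairs give the orders of (messages, samples), each in the metric of the cited work.}
\label{tab:compare}
\end{table}

Section~\ref{sec:scheme} gives the model, the scheme and its error bounds.
Section~\ref{sec:rate} proves the main results. Section~\ref{sec:num} evaluates
them, and Section~\ref{sec:end} lists what remains open.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm and $\Pi_W$ is the projection
onto $W$. We set $s_1\triangleq1$, $s_2\triangleq-1$ and
$t_+\triangleq\max\{t,0\}$.

\section{A swinging stochastic ADMM scheme}\label{sec:scheme}
\subsection{Assumptions and the minimax error}
We take $A$ and $B$ to have full column rank. After a linear change of variables
in each block, $A^TA=I$ and $B^TB=I$, and all norms refer to these variables.
Put
\[
W_1\triangleq A\mathcal X,\quad f_1(w)\triangleq f(A^Tw),\qquad
W_2\triangleq b-B\mathcal Y,\quad f_2(w)\triangleq g(B^T(b-w)).
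\]
The maps $w_1=Ax$ and $w_2=b-By$ are isometries, and $Ax+By-b=w_1-w_2$. So
\eqref{SOpt} asks us to minimize $f_1(w_1)+f_2(w_2)$ over $W_1\times W_2$
subject to $w_1=w_2$. Fix $D,R>0$, $\mu_1,\mu_2\ge0$ and $v\ge\max_i\mu_i$, and
let $\mu\triangleq\mu_1+\mu_2$.

\begin{assumption}\label{A1}
Each $f_i$ is $\mu_i$-strongly convex on $W_i$ (convex if $\mu_i=0$). There is a
KKT pair $(w^*,\lambda^*)$ with $\|w^*\|\le D$ and $\|\lambda^*\|\le R$. That
is, $w^*$ minimizes $f_i-s_i\ip{\lambda^*}{\cdot}$ over $W_i$ for $i=1,2$.
\end{assumption}
It follows that for all $w\in W_i$,
\[
\Delta_i(w)\triangleq f_i(w)-f_i(w^*)-s_i\ip{\lambda^*}{w-w^*}
-\tfrac{\mu_i}2\|w-w^*\|^2\ \ge\ 0 .
\]

\begin{assumption}\label{A2}
A call by agent $i$ at $w\in W_i$ draws a fresh sample $\xi$ and returns
$G_i(w,\xi)$, where $\E[G_i(w,\xi)]\in\partial f_i(w)$ and
$(\E\|G_i(w,\xi)\|^2)^{1/2}\le\sigma_i+v\|w-w^*\|$.
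\end{assumption}
The bounded second moments of \cite{ouyang} are the case $v=0$. The Lipschitz
gradients and state-dependent variance of \cite{xs} also imply
Assumption~\ref{A2} for suitable $\sigma_i$ and $v$.

A \emph{protocol} has $k+1$ turns, taken alternately by agents 1 and 2 and
separated by $k\ge1$ messages of any length. In turn $j$ the active agent makes
at most $T_j$ adaptive calls to its own oracle. The \emph{batch sizes} $T_j$ are
fixed in advance, and those of agent $i$ sum to at most $N_i$. The protocol may
randomize its queries, and it knows $W_1,W_2$ and all the constants. It outputs
either $(\hat w_1,\hat w_2)\in W_1\times W_2$, judged by the metric
of~\cite{ouyang},
\[
\Err\triangleq f_1(\hat w_1)+f_2(\hat w_2)-f_1(w^*)-f_2(w^*)+R\|\hat w_1-\hat w_2\|,
\]
or a point $\hat w$, judged by $\|\hat w-w^*\|^2$. Note that
$\Err\ge\Delta_1(\hat w_1)+\Delta_2(\hat w_2)\ge0$. Define
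\[
\mathcal G\triangleq\inf\sup\E[\Err],\qquad
\mathcal M\triangleq\inf\sup\E\|\hat w-w^*\|^2 .
\]
The infimum is over protocols, including their batch sizes. The supremum is over
all instances, in all dimensions, that satisfy Assumptions~\ref{A1}
and~\ref{A2}.

\subsection{SW-ADMM}
Besides $(w,\lambda)$, the scheme carries two deterministic scalars $a$ and
$\chi$ with $\chi^2<a$. Agent 1 raises $\chi$ and agent 2 lowers it, so $\chi$
swings about zero. To move it to a new value $\chi^+=\chi+s_i\delta$ with
$\delta>0$, agent $i$ performs the following operation, denoted
$\mathrm{Step}(i,\chi^+)$. It \emph{records} the point $w$ with weight $\delta$,
draws $G=G_i(w,\xi)$, and sets
\begin{align}\label{step}
a^+=a+2\mu_i\delta,\qquad
w^+=\Pi_{W_i}\Big[w-\frac{\delta\,(G-s_i\lambda)}{a^+-(\chi^+)^2}\Big],\qquad
\lambda^+=\lambda+\chi^+(w^+-w).
\end{align}
This is an SA step on the agent's Lagrangian, with the multiplier moving in
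proportion to the iterate.

\begin{algorithm}[htbp]
\caption{{\bf SW-ADMM:} A swinging stochastic ADMM scheme}\label{alg}
\begin{enumerate}
\item[(0)] Given $\theta\in(0,\pi/2)$ and $\rho>0$, let
$n_i:=\lfloor N_i/k\rfloor$, $w:=\Pi_{W_1}[0]$, $\lambda:=0$, $\chi:=0$,
$a:=\rho^2$.
\item[(1)] For swings $e=1,\dots,k$, let $i:=1$ if $e$ is odd and $i:=2$
otherwise. Let $i':=3-i$ and $u:=\sqrt a$.
\begin{enumerate}
\item[(a)] For $t=1,\dots,n_i$, do $\mathrm{Step}(i,\ s_iu\sin(t\theta/n_i))$.
\item[(b)] Send $(w,\lambda)$ to agent $i'$, who sets $w^+=\Pi_{W_{i'}}[w]$ and
$\lambda^+=\lambda+\chi(w^+-w)$.
\item[(c)] For $t=n_{i'}-1,\dots,0$, do
$\mathrm{Step}(i',\ s_iu\sin(t\theta/n_{i'}))$.
\end{enumerate}
\item[(2)] Let $\hat w$ be the last iterate, and let $\hat w_i$ be the weighted
average of the points recorded by agent $i$.
\end{enumerate}
\end{algorithm}

The agent who ends a swing begins the next one. Algorithm~\ref{alg} therefore
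sends $k$ messages, and agent $i$ draws $kn_i\le N_i$ samples.

\subsection{Error bounds}
With $X\triangleq w^*-w$ and $P\triangleq\lambda^*-\lambda$, define
\begin{align}\label{Phi}
\Phi\triangleq a\|X\|^2-2\chi\ip PX+\|P\|^2=\|P-\chi X\|^2+(a-\chi^2)\|X\|^2 .
\end{align}
At $\chi=0$ this is the usual ADMM distance, up to scale. At $\chi=\pm\sqrt a$
it is the distance used for Peaceman--Rachford splitting~\cite{lm}. Let
$\Psi\triangleq\Phi+2\sum\delta\,\Delta_i(w)$, where the sum runs over all
points recorded so far by either agent. For $\eta>0$ put
\[
C_\eta\triangleq\frac{(1+1/\eta)(1+v^2/\rho^2)}{1-\sin\theta},\qquad
\bar\sigma_i^2\triangleq(1+\eta)(\sigma_i+R)^2 .
\]

\begin{lemma}\label{lm:step}
Under Assumptions~\ref{A1} and~\ref{A2}, part (b) of a swing does not increase
$\Psi$. With $\kappa\triangleq\delta^2/(a^+-(\chi^+)^2)$, each step of agent $i$
satisfies
\[
\E[\Psi^+\mid\text{past}]\le(1+C_\eta\kappa)\Psi+\bar\sigma_i^2\kappa .
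\]
\end{lemma}
\begin{proof}
Part (b) preserves $P-\chi X$ and does not increase $\|X\|$.

Split a step in two. Replacing $(a,\chi)$ by $(a^+,\chi^+)$ changes $\Phi$ by
\begin{align}\label{move1}
2\mu_i\delta\|X\|^2-2s_i\delta\ip PX .
\end{align}
Replacing $(w,\lambda)$ by $(w^+,\lambda^+)$ then preserves $P-\chi^+X$. Since
the projection is nonexpansive, it changes $\Phi$ by at most
\begin{align}\label{move2}
2\delta\ip{G-s_i\lambda}{X}+\kappa\|G-s_i\lambda\|^2 .
\end{align}
The sum of the two changes is at most
$2\delta\big(\mu_i\|X\|^2+\ip{G-s_i\lambda^*}{X}\big)+\kappa\|G-s_i\lambda\|^2$.
By strong convexity,
$\mu_i\|X\|^2+\ip{\E G-s_i\lambda^*}{X}\le-\Delta_i(w)$, which pays for the newly
recorded term.

Throughout the run, $|\chi|\le\sqrt a\sin\theta$ and $a\ge\rho^2$. Hence
$\Phi\ge(1-\sin\theta)(\rho^2\|X\|^2+\|P\|^2)$. The inequalities of Minkowski,
Young and Cauchy--Schwarz now give
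\begin{align}\label{moment}
\E\|G-s_i\lambda\|^2\le(\sigma_i+R+v\|X\|+\|P\|)^2\le\bar\sigma_i^2+C_\eta\Phi .
\end{align}
The claim follows because $\Phi\le\Psi$.
\end{proof}

\begin{lemma}\label{lm:bound}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold and $n_1,n_2\ge1$. Let
\[
K_i\triangleq\frac{k\theta^2}{n_i}\Big(1+\frac{\theta}{n_i\cos\theta}\Big)^2,\qquad
U\triangleq e^{C_\eta(K_1+K_2)}\big(\rho^2D^2+R^2+\bar\sigma_1^2K_1+\bar\sigma_2^2K_2\big).
\]
(i) If $\mu=0$, then $\E[\Err]\le U/(2k\rho\sin\theta)$.\\
(ii) $\E\|\hat w-w^*\|^2\le U/u_{k+1}^2$, where $u_1=\rho$ and
$u_{e+1}^2=u_e^2+2\mu u_e\sin\theta$.
\end{lemma}
\begin{proof}
A step moves $|\chi|$ from $u\sin\varphi$ to $u\sin\varphi'$, where
$\varphi,\varphi'\in[0,\theta]$ and $|\varphi-\varphi'|=\theta/n_i$. Since
$a^+\ge u^2$,
\[
\kappa\le\frac{(\sin\varphi-\sin\varphi')^2}{\cos^2\varphi'}
\le\frac{\theta^2}{n_i^2}\Big(1+\frac{\theta}{n_i\cos\theta}\Big)^2 .
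\]
So the values of $\kappa$ for agent $i$ sum to at most $K_i$. Initially
$\Psi\le\rho^2D^2+\|\lambda^*\|^2$. By Lemma~\ref{lm:step}, at termination
\begin{align}\label{final}
\E[\Psi]+R^2-\|\lambda^*\|^2\le U .
\end{align}
In each swing, each agent records total weight $u\sin\theta$. The run therefore
ends with $\chi=0$ and $a=u_{k+1}^2$, and (ii) follows.

For (i), each agent records total weight $S\triangleq k\rho\sin\theta$. The
vector $\lambda-\chi w$ changes by $-s_i\delta w$ in a step and is unchanged in
part (b). So the final multiplier is $-Sr$, where $r\triangleq\hat w_1-\hat w_2$.
Jensen's inequality and $S^2\|r\|^2\ge2SR\|r\|-R^2$ give
\[
\Psi\ge\|\lambda^*+Sr\|^2+2S\big(\Err-R\|r\|-\ip{\lambda^*}{r}\big)
\ge\|\lambda^*\|^2-R^2+2S\,\Err .
\]
Combining this with \eqref{final} proves (i).
\end{proof}

\section{Rate analysis and optimality}\label{sec:rate}
Keep $D,R,v,\mu_1,\mu_2$ fixed. A sequence of parameters
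$(k,N_1,N_2,\sigma_1,\sigma_2)$ is a \emph{high-noise sequence} if
$\sigma_1,\sigma_2\to\infty$, however slowly, and $k^2V$ has a finite positive
limit. The second condition says that both budgets matter. The number $k$ may
stay fixed. From now on $\theta$ and $\Gamma$ are given by \eqref{law}. Along
such a sequence $\theta$ converges in $(0,\pi/2)$, and
$N_i/k^2\ge\sigma_i^2/(k^2V)\to\infty$. Also, \eqref{law} gives
$R^2+k^2\theta^2V=k^2V\theta\tan\theta$, so
\begin{align}\label{Gamma}
\Gamma=\frac{\sqrt{R^2+k^2\theta^2V}}{k\sin\theta}.
\end{align}

\begin{theorem}[{\bf Exact trade-off}]\label{th:main}
Along every high-noise sequence the following hold.\\
(i) If $\mu=0$, then $\mathcal G=(1+o(1))\,D\Gamma$.\\
(ii) If $\mu>0$ and $k\to\infty$, then $\mathcal M=(1+o(1))\,\Gamma^2/\mu^2$.\\
Algorithm~\ref{alg} attains both values.
\end{theorem}

The lower bounds need two lemmas. Put $\ts_i\triangleq\sigma_i-2(R+\mu D)$, which
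is eventually positive. Fix the batch sizes, and add idle calls so that every
batch is used in full and agent $i$ makes exactly $N_i$ calls. Let
$J\triangleq N_1+N_2$, and let $i(j)$ be the agent who makes call $j$. Set
$i(J+1)\triangleq1$ and $i(J+2)\triangleq2$. For $\omega,\nu\in\R^{J+3}$, define
the tail sums
\[
h_j\triangleq\sum_{l\ge j}\nu_l\omega_l,\qquad m_j\triangleq\sum_{l\ge j}\omega_l^2 .
\]
The vectors $\omega$ and $\nu$ will be the coordinates of $w^*$ and $\lambda^*$
in a hidden basis, of which each call reveals at most one vector.

\begin{lemma}\label{lm:hide}
Suppose $\|\omega\|\le D$, $\|\nu\|\le R$, $\gamma_1,\gamma_2>0$, and
\begin{align}\label{star}
s_ih_j-\mu_im_j+\ts_i\omega_j\ge\gamma_i\qquad\text{for all } j\le J+2,\text{ with } i=i(j).
\end{align}
For every $\epsilon>0$, every large enough dimension, and every protocol with
these batch sizes, some instance has $\E[\Err]\ge\gamma_1+\gamma_2-\epsilon$.
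Likewise, some instance has $\E\|\hat w-w^*\|^2\ge m_{J+1}-\epsilon$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The next lemma solves \eqref{star} for arbitrary batch sizes. Within a turn it
lets $s_ih_j$ rise, so that the coordinates $\omega_j$ revealed by the active
agent can be small. It brings $h_j$ back before the next message, at a cost in
$\|\nu\|$.

\begin{lemma}\label{lm:profile}
Fix $\eta\in(0,1/4)$. Far enough along a high-noise sequence, for every choice
of batch sizes there are $\omega\ge0$, $\nu$ and $\gamma_1,\gamma_2>0$ with the
following properties, where $\gamma\triangleq\gamma_1+\gamma_2$.\\
(a) $\|\omega\|=1$, $\|\nu\|\le R$ and $\omega_{J+3}=\nu_{J+3}=0$.\\
(b) $s_ih_j+\ts_i\omega_j=\gamma_i$ for all $j\le J+2$, with $i=i(j)$.\\
(c) $(1-2\eta)\Gamma^2\le\gamma^2\le V\sec^2\theta$, and
$|h_j|\le\gamma$ and $\omega_j\le\gamma/\min_i\ts_i$ for all $j$.
\end{lemma}
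\begin{proof}
Equation (b) is homogeneous in $(\omega,\gamma_1,\gamma_2)$, so we normalize at
the end. Let
\[
\alpha\triangleq(1-\eta)kV\theta,\qquad
\alpha_i\triangleq\frac{\alpha\sigma_i^2}{N_iV},\qquad
\vartheta_i\triangleq\frac{\alpha_i}{\ts_i^2}.
\]
Then $\alpha_1+\alpha_2=\alpha$ and $\vartheta_i=\mathcal O(k/N_i)\to0$.

\emph{Construction.} Consider a turn of agent $i$ with $T$ calls. For
$t=0,\dots,T$, let $d_t$ be the distance to the nearest message. Thus $d_t=T-t$
in the first turn, $d_t=t$ in the last, and $d_t=\min\{t,T-t\}$ otherwise. Put
\[
\varphi_t\triangleq(\theta-\vartheta_id_t)_+,\qquad y_t\triangleq\alpha_i\sec\varphi_t .
\]
If call $j$ is preceded by $t$ calls in its turn, set
\[
\omega_j\triangleq y_t/\ts_i,\qquad \nu_j\triangleq s_i(y_{t+1}-y_t)/\omega_j .
\]
The quantity $s_i(\alpha_i\sec\theta-y_t)$ vanishes at every message. It
therefore has a well-defined value $H_j$ before call $j$, and a value $H_{J+1}$
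after the last call. We have $H_j-H_{j+1}=\nu_j\omega_j$. Set $\nu_j\triangleq0$
for $j>J$, so that $h_j=H_j-H_{J+1}$ for $j\le J+1$. Then (b) holds for $j\le J$
with
\[
\gamma_i\triangleq\alpha_i\sec\theta-s_iH_{J+1},\qquad \gamma=\alpha\sec\theta .
\]
Since $-\alpha_2(\sec\theta-1)\le H_j\le\alpha_1(\sec\theta-1)$, we get
$\gamma_i\ge\alpha_i>0$ and $|h_j|\le\gamma$. Finally set
$\omega_{J+i}\triangleq\gamma_i/\ts_i$ for $i=1,2$, and
$\omega_{J+3}\triangleq0$. This completes (b), and
$\omega_j\le\gamma/\min_i\ts_i$ for all $j$.

\emph{Norms.} For a call $j\le J$, let
$\bar\varphi_j\triangleq\max\{\varphi_t,\varphi_{t+1}\}$. Since
$(\log\sec)'=\tan$, we have
$|\nu_j|\le\ts_i(e^{\vartheta_i\tan\bar\varphi_j}-1)$. Hence
\[
\nu_j^2\le(1+o(1))\,\alpha_i\vartheta_i\tan^2\bar\varphi_j,\qquad
\frac{\alpha_i^2}{\ts_i^2}\le\omega_j^2\le\frac{\alpha_i^2}{\ts_i^2}+\alpha_i\vartheta_i\tan^2\bar\varphi_j .
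\]
Assign each call to the nearest message that borders its turn. Each message
borders one turn of each agent. Among the calls of agent $i$ assigned to it,
$\bar\varphi_j=(\theta-\vartheta_id)_+$ for distinct integers $d\ge0$. Therefore
\[
\sum_{j\le J:\ i(j)=i}\vartheta_i\tan^2\bar\varphi_j
\le k\Big(\int_0^\theta\tan^2\varphi\,d\varphi+\v_i\tan^2\theta\Big)
=(1+o(1))\,k(\tan\theta-\theta),
\]
uniformly in the batch sizes. By \eqref{law},
$k\alpha(\tan\theta-\theta)=(1-\eta)R^2$, so eventually $\|\nu\|\le R$. Next,
$\sum_iN_i\alpha_i^2/\sigma_i^2=\alpha^2/V$ and
$\omega_{J+1}^2+\omega_{J+2}^2=o(\alpha^2/V)$. Consequently
\[
\frac{\alpha^2}V\le\|\omega\|^2
\le(1+o(1))\Big(\frac{\alpha^2}V+k\alpha(\tan\theta-\theta)\Big)
\le(1+o(1))\,k\alpha\tan\theta .
\]
Thus $\gamma^2/\|\omega\|^2$ is at most $V\sec^2\theta$ and at least
$(1-o(1))\alpha/(k\sin\theta\cos\theta)=(1-o(1))(1-\eta)\Gamma^2$. Dividing
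$(\omega,\gamma_1,\gamma_2)$ by $\|\omega\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bounds.} In Lemma~\ref{lm:bound},
$K_i=(1+o(1))k^2\theta^2/N_i\to0$. If $\eta$ is fixed and $\rho$ stays away from
zero, then
\[
U\le(1+\eta+o(1))(\rho^2D^2+R^2+k^2\theta^2V).
\]
For (i), take $\rho=\sqrt{R^2+k^2\theta^2V}/D$, use \eqref{Gamma}, and let
$\eta\downarrow0$. For (ii), fix $\rho$. The increments
\[
u_{e+1}-u_e=\frac{2\mu\sin\theta}{1+\sqrt{1+2\mu\sin\theta/u_e}}
\]
are bounded away from zero, and hence tend to $\mu\sin\theta$. So
$u_{k+1}=(1+o(1))\mu k\sin\theta$. Now use \eqref{Gamma} and let
$\eta,\rho\downarrow0$ slowly.

\emph{Lower bound in (i).} Apply Lemma~\ref{lm:hide} to
$(D\omega,\nu,D\gamma_1,D\gamma_2)$ from Lemma~\ref{lm:profile}. There are
finitely many choices of batch sizes, so one dimension serves for all of them.
Hence $\mathcal G\ge\sqrt{1-2\eta}\,D\Gamma$ eventually, for every $\eta$.

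\emph{Lower bound in (ii).} We transform the data of Lemma~\ref{lm:profile}. For
$j\le J+3$ let $t_j\triangleq\eta+\sum_{l<j}\omega_l^2$, and define
\[
\sqrt c\triangleq\frac{(1-2\eta)\gamma}{\mu},\qquad
\ell\triangleq(1-\eta)\sqrt c,\qquad
2\zeta\triangleq\ell(\gamma_2-\gamma_1)+(\mu_1-\mu_2)c .
\]
Let $\omega'>0$ and $\nu'$ be the vectors whose tail sums are $m'_j=c/t_j$ and
$h'_j=(\ell h_j+\zeta)/t_j$. Explicitly, for $j\le J+2$,
\[
\omega'_j=\omega_j\sqrt{\frac c{t_jt_{j+1}}},\qquad
\nu'_j=(1-\eta)\sqrt{\frac{t_j}{t_{j+1}}}\;\nu_j+\frac{\ell h_j+\zeta}{c}\,\omega'_j ,
\]
while $\omega'_{J+3}=\sqrt{c/(1+\eta)}$ and $\nu'_{J+3}=\zeta\omega'_{J+3}/c$.

By (c), $\max_j\omega_j\to0$, so eventually $t_j\omega'_j\ge\ell\omega_j$ for all
$j$. Then (b) gives, with $i=i(j)$,
\[
t_j\big(s_ih'_j-\mu_im'_j+\ts_i\omega'_j\big)\ge\ell\gamma_i+s_i\zeta-\mu_ic
=\tfrac12(\ell\gamma-\mu c)>0 .
\]
So $(\omega',\nu')$ satisfies \eqref{star} with some positive right-hand sides.

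Since $k\to\infty$, we have $V\to0$, and so $\|\omega'\|^2=c/\eta\to0$ by (c).
Also $|\ell h_j+\zeta|\le2\ell\gamma\le3\mu c$. Hence
$\|\nu'\|\le(1-\eta)R+3\mu\|\omega'\|\le R$ eventually. Lemma~\ref{lm:hide}
yields
\[
\mathcal M\ge m'_{J+1}\ge\frac c{1+\eta}\ge\frac{(1-2\eta)^3}{1+\eta}\cdot\frac{\Gamma^2}{\mu^2}.
\]
Let $\eta\downarrow0$.
\end{proof}

\begin{remark}
Equation \eqref{law} can be rewritten as
\[
\Gamma^2=R^2/k^2+(\theta^2+\theta\cot\theta)\,V .
\]
The factor $\theta^2+\theta\cot\theta$ increases from $1$ to $\pi^2/4$. The two
budgets therefore interact: scarce messages inflate the sampling term by up to
$\pi^2/4$. When messages are plentiful,
$\Gamma=\sqrt V+(1+o(1))R/(\sqrt3\,k)$. The instances behind the lower bounds are
nonsmooth, so there is no conflict with the linear rate of~\cite{xs}.
\end{remark}

Lemma~\ref{lm:profile} uses advance knowledge of when each turn ends. The next
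result shows that this is essential. Let $\mathcal G^{\rm free}$ be defined like
$\mathcal G$, except that the batch sizes may be random or adaptive. The limits
$k$, $N_1$ and $N_2$ must still hold on every run. Put
\[
\Gamma_{\rm rand}\triangleq\frac{\sqrt{R^2+k^2V(\theta+\sin\theta)^2/4}}{k\sin\theta}.
\]

\begin{theorem}[{\bf Random batch sizes}]\label{th:rand}
Let $\mu=0$. Along every high-noise sequence with $k\to\infty$,
\[
(1-o(1))\,D\sqrt{V+R^2/k^2}\ \le\ \mathcal G^{\rm free}\ \le\ (1+o(1))\,D\,\Gamma_{\rm rand}.
\]
In particular, $\limsup\,\mathcal G^{\rm free}/\mathcal G<1$.
\end{theorem}
\begin{proof}
The two bounds are proved in the Appendix. The last claim follows from
Theorem~\ref{th:main}(i), \eqref{Gamma} and $\sin\theta<\theta$.
\end{proof}

\section{Numerical values}\label{sec:num}
Table~\ref{tab:num} evaluates the formulas; it does not report simulations.
Errors are given as multiples of $D\sqrt V$, the limit of $D\Gamma$ when
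communication is unrestricted.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$k\sqrt V/R$ & $\theta$ & Fixed batches (exact) & Free (upper bound) & Free (lower bound)\\\hline
6.57 & 0.50 & 1.09 & 1.07 & 1.01\\\hline
2.71 & 0.75 & 1.23 & 1.18 & 1.07\\\hline
1.34 & 1.00 & 1.48 & 1.41 & 1.25\\\hline
0.67 & 1.25 & 2.04 & 1.95 & 1.79\\\hline
\end{tabular}
\caption{The values in Theorem~\ref{th:main}(i) and Theorem~\ref{th:rand}.}
\label{tab:num}
\end{table}

\section{Concluding Remarks}\label{sec:end}
One function, $\Gamma$, gives the minimax error of \eqref{SOpt} with
predetermined batch sizes, for convex and for strongly convex blocks. Equal
batches attain it, apart from half-length first and last turns, and for convex
blocks random batches improve on it. The result is exact in the high-noise limit
and in the worst case over the dimension. We have not determined the constant
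when $\sigma_i$ is comparable to $R+vD$, or when the gradients have a given
Lipschitz constant. The gap in Theorem~\ref{th:rand} also remains open.

\section{Appendix}
\noindent{\bf Proof of Lemma~\ref{lm:hide}}
\begin{proof}
We use a chain of affine pieces as in \cite{ny,dteb}, hidden by a random frame as
in \cite{ws}.

\emph{The instance.} Let $W_1=W_2=\R^p$, and let $e_1,\dots,e_{J+3}$ be uniformly
random orthonormal vectors. Write $\Pi_j$ for the projection onto the span of the
first $j$ of them. Put
\[
w^*=\sum_j\omega_je_j,\quad \lambda^*=\sum_j\nu_je_j,\quad
q_i^*=s_i\lambda^*-\mu_iw^*,\quad q_j=\Pi_{j-1}q^*_{i(j)}-\ts_{i(j)}e_j .
\]
Take $0<\tau<\min_i\gamma_i/(J+3)$ and $\sigma_i'\triangleq\sigma_i-\mu D$, and
define
\[
f_i(w)\triangleq\frac{\mu_i}2\|w\|^2+\max\Big\{\sigma_i'\|w\|-C_0,\
\max_{j\le J+2:\ i(j)=i}\big(\ip{q_j}w-j\tau\big),\ \ip{q_i^*}w-\gamma_i\Big\}.
\]
The oracle is deterministic. It returns $\mu_iw$ plus the gradient of the first
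active term in the order listed. The affine terms have slopes of norm at most
$\sigma_i'-R$. So the answer has norm at most $\sigma_i+\mu_i\|w-w^*\|$, and
Assumption~\ref{A2} holds.

For $i=i(j)$, the left side of \eqref{star} equals $\ip{q_i^*-q_j}{w^*}$. Hence,
for $C_0$ large, the last term is active at $w^*$. This gives
$s_i\lambda^*\in\partial f_i(w^*)$, so Assumption~\ref{A1} holds. It also shows
that $\Delta_i(w)$ equals the maximum above minus its last term. Choose
$C_1\ge2D$ such that, for $\|w\|>C_1$, the first term exceeds all the others by
at least $\gamma_i$. Neither $C_0$ nor $C_1$ depends on $p$ or on the frame.

\emph{One vector per call.} Say that $w$ is \emph{$j$-blind} if $\|w\|>C_1$, or
if its projection onto $\mathrm{span}(e_j,\dots,e_{J+3})$ has norm below
$\tau/(2\max_i\sigma_i)$. Let $i=i(j)$. The vectors $q_l-q_j$ (for $l>j$ with
$i(l)=i$) and $q_i^*-q_j$ lie in that span and have norm at most $2\sigma_i$. So
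at a $j$-blind point, the terms with $l>j$ and the last term are inactive.

Run the protocol against a truncated oracle that deletes those terms when
answering call $j$. That answer involves only the query and $e_1,\dots,e_j$. So
query $j$ is a function of $e_1,\dots,e_{j-1}$ and the protocol's seed. Given
these, the remaining vectors form a uniform frame in the orthogonal complement.
If the query has norm at most $C_1$, its squared projection onto their span has
conditional mean at most $(J+3)C_1^2/(p-J)$. The same holds for the outputs, with
$j=J+1$.

By Markov's inequality and a union bound, with probability tending to $1$ as
$p\to\infty$, every query $j$ is $j$-blind and the outputs are $(J+1)$-blind.
This is uniform over protocols. On this event the true and truncated runs
coincide, by induction on $j$.

\emph{The error.} On the same event, an output with $\|\hat w_i\|\le C_1$
satisfies
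\[
\Delta_i(\hat w_i)\ge\ip{q_{J+i}-q_i^*}{\hat w_i}-(J+2)\tau+\gamma_i\ge\gamma_i-(J+3)\tau .
\]
An output of larger norm has $\Delta_i(\hat w_i)\ge\gamma_i$. Similarly, in both
cases $\|\hat w-w^*\|\ge\sqrt{m_{J+1}}-\tau/(2\max_i\sigma_i)$. Both errors are
nonnegative off the event. Take $\tau$ small and then $p$ large, and pick a frame
whose expected error is at least the average.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:rand}}
\begin{proof}
\emph{Upper bound.} Geometric loop lengths were used for variance reduction in
\cite{lj} and for local training in \cite{skip}. Here they allow an agent to
sample at $\chi=0$, where a step costs least.

We may assume that $k$ is even. Fix $\eta\in(0,1)$ and let
\[
n_i'\triangleq(1-\eta)\frac{2N_i}k\cdot\frac{\sin\theta}{\theta+\sin\theta},\qquad
n_i\triangleq\Big\lfloor(1-\eta)\frac{2N_i}k\cdot\frac{\theta}{\theta+\sin\theta}\Big\rfloor .
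\]
Keep parts (b) and (c) of Algorithm~\ref{alg}, with these $n_i$. Replace part (a)
by repeated trials at $\chi=0$, with $\pi_i\triangleq1/(n_i'+1)$ and
$\delta\triangleq\rho\sin\theta/n_i'$.
\begin{itemize}
\item With probability $\pi_i$, stop. Record $w$ with weight $\rho\sin\theta$,
set $\chi:=s_i\rho\sin\theta$, and leave $(w,\lambda)$ unchanged.
\item Otherwise draw $G$ and set $w:=\Pi_{W_i}[w-\delta(G-s_i\lambda)/\rho^2]$.
\end{itemize}
Stopping changes $\Phi$ as in \eqref{move1}, with weight $\rho\sin\theta$.
Continuing changes it as in \eqref{move2}, with $\kappa=\delta^2/\rho^2$. Since
$(1-\pi_i)\delta=\pi_i\rho\sin\theta$, the linear terms combine in expectation as
in Lemma~\ref{lm:step} and pay for the recorded term.

Let $\Phi^{\rm stop}$ be the value $\Phi$ would take if the agent stopped now.
Inequality \eqref{moment} holds with $\Phi^{\rm stop}$ in place of $\Phi$. So,
with $\kappa'\triangleq\sin^2\theta/n_i'$, each trial satisfies
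\[
\E[\Psi^+-\Psi\mid\text{past}]\le\pi_i\kappa'(\bar\sigma_i^2+C_\eta\Phi^{\rm stop})
=\kappa'\,\E\big[(\bar\sigma_i^2+C_\eta\Phi^+)\mathbf 1_{\{\text{stop now}\}}\mid\text{past}\big].
\]
Let $\Psi_M$ be the value after $M$ trials, frozen once the agent stops. Its mean
is finite. At most one trial stops, so summation gives
$\E\Psi_M\le\E\Psi_0+\kappa'\bar\sigma_i^2+\kappa'C_\eta\E\Psi_M$. By Fatou's
lemma, the loop ends with
\[
\E\Psi\le(\E\Psi_0+\kappa'\bar\sigma_i^2)/(1-\kappa'C_\eta).
\]
Each agent runs $k/2$ such loops and $k/2$ copies of part (c). Therefore
\eqref{final} holds, up to a factor $1+o(1)$, with
\[
K_i=(1+o(1))\,\frac k2\Big(\frac{\sin^2\theta}{n_i'}+\frac{\theta^2}{n_i}\Big)
=(1+o(1))\,\frac{k^2(\theta+\sin\theta)^2}{4(1-\eta)N_i}\to0 .
\]
Each agent still records total weight $S=k\rho\sin\theta$, and the final
multiplier is still $-Sr$. So the proof of Lemma~\ref{lm:bound}(i) applies.
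Taking $\rho=k\Gamma_{\rm rand}\sin\theta/D$ gives
$\E[\Err]\le\big(\frac{1+\eta}{1-\eta}+o(1)\big)D\Gamma_{\rm rand}$.

It remains to enforce the budgets. The number of calls by agent $i$ has mean at
most $(1-\eta)N_i$ and variance $\frac k2n_i'(n_i'+1)=\mathcal O(N_i^2/k)$. By
Chebyshev's inequality, both budgets hold with probability $1-o(1)$. The loop
lengths are independent of the samples, so we may draw them beforehand,
conditioned on this event. Since $\Err\ge0$, conditioning multiplies its mean by
at most $1+o(1)$. Let $\eta\downarrow0$.

\emph{Lower bound.} Take a uniformly random orthonormal family consisting of
$e_1,\dots,e_{k+3}$ and $e^i_1,\dots,e^i_{N_i+1}$ for $i=1,2$. With
$\nu\triangleq R/\sqrt{k+3}$ and scalars $\omega,\alpha_1,\alpha_2>0$, put
\[
w^*=\omega\sum_je_j+\sum_{i,l}\frac{\alpha_i}{\ts_i}e^i_l,\qquad
\lambda^*=\nu\sum_{j\le k+2}(-1)^je_j+\frac\nu2(-1)^{k+3}e_{k+3}.
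\]
Let $f_i(w)\triangleq\max\{\sigma_i\|w\|-C_0,\ c_i(w)+d_i(w)\}$, where
\begin{align*}
c_i(w)&\triangleq\max\Big\{\max_{j\le k+2,\ j\equiv i\ (\mathrm{mod}\ 2)}
\big(s_i\ip{\Pi_j\lambda^*}w-j\tau\big),\ \ s_i\ip{\lambda^*}w-\tfrac{\omega\nu}2\Big\},\\
d_i(w)&\triangleq\max\Big\{\max_{l\le N_i+1}\big(-\ts_i\ip{e^i_l}w-l\tau\big),\ \ -\alpha_i\Big\}.
\end{align*}
For $j\equiv i$ we have $s_i\ip{\lambda^*-\Pi_j\lambda^*}{w^*}=\omega\nu/2$. So
the last terms of $c_i$ and $d_i$ are active at $w^*$, and for large $C_0$ the
pair $(w^*,\lambda^*)$ is a KKT pair. The slopes of $c_i+d_i$ have norm at most
$\sigma_i-R$.

Use the truncation argument from the proof of Lemma~\ref{lm:hide}. In turn $j$,
delete the terms of $c_i$ after index $j$. At the $l$th call of agent $i$, delete
the terms of $d_i$ after index $l$. The slope of each deleted term differs from
that of the last retained term only in directions on which the query does not yet
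depend. Which directions these are is determined by the past, so the argument
applies to adaptive batch sizes.

The outputs of the truncated run do not depend on $e_{k+2}$, $e_{k+3}$ or
$e^i_{N_i+1}$. Use the term of $c_i$ with $j\in\{k+1,k+2\}$ and the term of $d_i$
with $l=N_i+1$. With probability tending to $1$ as $p\to\infty$,
\[
\Delta_i(\hat w_i)\ge\omega\nu/2+\alpha_i-(k+N_i+5)\tau .
\]
Letting $\tau\downarrow0$ gives
$\mathcal G^{\rm free}\ge\omega\nu+\alpha_1+\alpha_2$ whenever $\|w^*\|\le D$. By
the Cauchy--Schwarz inequality, the largest such value is
\[
D\Big(\frac{R^2}{(k+3)^2}+\sum_i\frac{\ts_i^2}{N_i+1}\Big)^{1/2}
=(1-o(1))\,D\sqrt{V+R^2/k^2}.\qedhere
\]
\end{proof}

\end{document}
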